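\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\was}{\mathcal{W}_2}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}

\title{JKO splitting of order 3/2 for non-smooth convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Splitting the Fokker--Planck equation into a proximal step and a heat step gives a Langevin Monte Carlo algorithm that is defined for any convex potential. Bernton (2018) bounded its $2$-Wasserstein distance to the gradient flow of the relative entropy. For non-differentiable potentials his explicit rate in the step size is $h^{1/4}$, and later work on related algorithms has reached order one. We go beyond order one. If the proximal step is over-relaxed and placed at a random time within the heat step, the error is of order $h^{3/2}$ up to logarithms, uniformly in time, for every convex potential of polynomial growth. Neither smoothness nor strong convexity is needed, and each step still uses one proximal evaluation. The exponent $3/2$ is optimal for schemes of this form.
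\end{abstract}

\section{Introduction}

This paper asks how accurately a splitting scheme can follow the Wasserstein gradient flow of the relative entropy when the potential is convex but not differentiable. We embed the JKO splitting of \citet{bernton} in a one-parameter family of schemes of equal cost, and determine the order of convergence of its members. The best order is $3/2$.

Let $\pi\propto e^{-V}$ be a probability density on $\R^d$, where $V:\R^d\to\R$ is convex. The Langevin diffusion
\begin{equation}\label{eq:sde}
dX(t)=-\nabla V(X(t))\,dt+\sqrt2\,dW(t),\qquad X(0)\sim\rho_0,
\end{equation}
has a law $\rho(t)$ that descends the relative entropy $\mathcal H(\cdot|\pi)$ in the $2$-Wasserstein geometry \citep{jko}. Bernton observed that a JKO step for the potential energy, followed by the exact flow of the entropy, is the proximal Langevin algorithm of \citet{pereyra}:
\begin{equation}\label{eq:pula}
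X_h^{k+1}=\prox_V^h(X_h^k)+\sqrt{2h}\,\eta^{k+1},\qquad \eta^{k+1}\sim\mathcal N(0,I_d).
\end{equation}
Write $\rho_h^n$ for the law of $X_h^n$, and let $\Delta_h^n=\sum_{k<n}\E[V(X_h^{k+1})-V(\prox_V^h(X_h^k))]$. Building on \citet{clement}, his main theorem assumes that $h\Delta_h^n\to0$ on the time interval of interest. It concludes that the scheme converges there, with
\begin{equation}\label{eq:old}
\was(\rho_h^n,\rho(nh))\le\sqrt{6h\,(\mathcal H(\rho_0|\pi)+\Delta_h^n)}.
\end{equation}
When $V$ is the sum of a smooth strongly convex function and a Lipschitz convex function, his estimate of $\Delta_h^n$ gives the rate $h^{1/4}$. Ignoring logarithms, accuracy $\varepsilon$ then takes of order $\varepsilon^{-4}$ iterations.

For such composite potentials, the cost of sampling with unadjusted proximal algorithms has since been reduced. \citet{dmm} and \citet{salim} obtained $\varepsilon^{-2}$; see also \citet{lehec} for Lipschitz and constrained problems. For the Moreau--Yosida algorithm of \citet{dmp}, \citet{xza,xzb} obtained $\varepsilon^{-4/3}$ and then $\varepsilon^{-1}$. The latter result bounds the bias of the invariant measure by $h$ up to logarithms, which matches the order proved by \citet{pw} for potentials with Lipschitz gradient. It is the best order we know of for general non-smooth potentials. In the literature on discontinuous drifts, \citet{bj} prove order one in total variation, up to a logarithm, under conditions on the divergence of the drift. Higher orders are available when $V$ is smooth, for instance through the Poisson midpoint method \citep{sn} or by splitting in random order \citep{lww}.

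We show that order $3/2$ requires no smoothness. The bound holds along the whole trajectory and does not involve $\mathcal H(\rho_0|\pi)$ or $\Delta_h^n$. As a special case, the same theorem removes the hypothesis $h\Delta_h^n\to0$ for the original scheme \eqref{eq:pula} and gives it order one. A lower bound shows that \eqref{eq:pula} can do no better, so some change to the scheme is necessary.

Both of our changes have precedents. Evaluating the drift at a random time is the idea of the randomized midpoint method \citep{sl}, and \citet{wy} use it in a splitting with one explicit gradient step. Relaxed proximal steps are used for Langevin sampling by \citet{klatzer} and \citet{wl}. Our proof starts from the weak error decomposition of \citet{tt}. Like \citet{xzb}, we pass to $\was$ by the duality of \citet{peyre}, and use only averages of the curvature of $V$. What is new is that the two changes together cancel the whole first-order error even when the Hessian of $V$ is only a measure. The key step is the symmetrization identity \eqref{eq:sym}.

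Section \ref{sec:flow} recalls the facts we need about the flow, and Section \ref{sec:split} describes the two parts of the splitting. Section \ref{sec:main} states the results, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\subsection{Notation and definitions}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a tensor. The set of probability measures with finite second moment is $\Ptwo$, and $\was$ is the $2$-Wasserstein distance on it. Measures are identified with their densities. A positive function is \emph{$K$-log-Lipschitz} if its logarithm is $K$-Lipschitz. The Moreau--Yosida regularization of $V$ is
\[
M_V^r(x)=\min_y\Big\{V(y)+\frac{|x-y|^2}{2r}\Big\},
\]
and the minimizer is $\prox_V^r(x)=x-r\nabla M_V^r(x)$.

The letter $\xi$ denotes a standard Gaussian vector, $\phi_t$ is the density of $\sqrt{2t}\,\xi$, and $H_tf=\phi_t*f$. Markov kernels act on functions from the left and on measures from the right. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

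\section{Wasserstein gradient flow}\label{sec:flow}

Throughout, $V$ is finite and convex, $e^{-V}$ is integrable, and $\rho_0\in\Ptwo$. Where $V$ is not differentiable, $\nabla V$ denotes the subgradient of least norm. Equation \eqref{eq:sde} then has a unique strong solution, and its semigroup $(P_t)$ is reversible with respect to $\pi$. The curve $\rho(t)=\rho_0P_t$ is the gradient flow of $\mathcal H(\cdot|\pi)$ started from $\rho_0$ \citep{cepa,asz,lehec}. Since $\nabla V$ is monotone, the distance between two solutions driven by the same noise does not increase. In particular, $P_t$ is non-expansive in $\was$.

We use three further published facts. Convexity of $V$ gives the reverse logarithmic Sobolev inequality and Wang's Harnack inequality \citep[Theorems 5.5.2 and 5.6.1]{bgl}. For bounded $f>0$, these imply
\begin{equation}\label{eq:bgl}
t\,|\nabla\log P_tf|^2\le\log\frac{\sup f}{P_tf},\qquad
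(P_tf(x))^2\le P_t(f^2)(y)\,e^{|x-y|^2/(2t)}.
\end{equation}
We need the first only for smooth $V$, and the second extends to convex $V$ by approximation. Finally, every log-concave $\pi$ satisfies a Poincar\'e inequality \citep{bobkov}. Thus, with constants depending on $V$,
\begin{equation}\label{eq:poincare}
\Big\|P_t\varphi-\int\varphi\,d\pi\Big\|_{L^2(\pi)}\le Ce^{-ct}\|\nabla\varphi\|_{L^2(\pi)}.
\end{equation}

\section{Operator splitting}\label{sec:split}

The generator of \eqref{eq:sde} is $\Delta+B$, where $B=b\cdot\nabla$ and $b=-\nabla V$. Fix a step size $h>0$ and a parameter $\kappa\in(0,1]$. The value $\kappa=1$ will give back \eqref{eq:pula}.

\subsection{The transport step}

A JKO step of length $r$ for $\rho\mapsto\int V d\rho$ pushes $\rho$ forward by $\prox_V^r$. We take a step of length $\theta h$ and extend each displacement by the factor $1/\theta$:
\begin{equation}\label{eq:T}
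T(x)=x+\frac{\prox_V^{\theta h}(x)-x}{\theta}=x-h\nabla M_V^{\theta h}(x),\qquad\theta=\frac{1+\kappa}2.
\end{equation}
As $\kappa\to0$, this becomes the implicit midpoint rule for the transport equation. The function $M_V^{\theta h}$ is convex with $(\theta h)^{-1}$-Lipschitz gradient, and $\theta\ge1/2$. Hence $T$ is $1$-Lipschitz.

\subsection{The diffusion step}

We solve the heat equation exactly, but interrupt it to apply $T$ at a time
\[
\tau\sim\operatorname{Uniform}[0,(1-\kappa)h].
\]
The reason is that the part of $P_h$ that is linear in $B$ equals $\int_0^hH_tBH_{h-t}\,dt$. A time that is uniform on $[0,h]$ reproduces this integral in expectation, however rough $b$ is. We reserve an interval of length $\kappa h$ at the end, so that some smoothing always follows $T$.

\section{Randomized proximal Langevin Monte Carlo}\label{sec:main}

Let $\tau^k$ be copies of $\tau$ and let $\xi^k,\eta^k$ be standard Gaussian vectors, all independent. Starting from $X_h^0\sim\rho_0$, the algorithm is
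\begin{equation}\label{eq:scheme}
X_h^{k+1}=T\Big(X_h^k+\sqrt{2\tau^{k+1}}\,\xi^{k+1}\Big)+\sqrt{2(h-\tau^{k+1})}\,\eta^{k+1}.
\end{equation}
Its kernel is $Qf=\E\,H_\tau[(H_{h-\tau}f)\circ T]$, which is non-expansive in $\was$. From now on, $\rho_h^n=\rho_0Q^n$.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Let $V:\R^d\to\R$ be convex with $e^{-V}$ integrable, and let $\sqrt h\le\kappa\le1$.
\begin{enumerate}
\item[(a)] For every $\rho_0\in\Ptwo$, we have $\sup_{n\ge0}\was(\rho_h^n,\rho(nh))\to0$ as $h\to0$.
\item[(b)] Suppose that $V(x)=O(|x|^m)$ at infinity for some $m\ge1$, and that $\int e^{a|x|}d\rho_0<\infty$ for some $a>0$. Then there are $C,h_0>0$, depending only on $V$, $m$ and $\rho_0$, such that for $h\le h_0$,
\[
\sup_{n\ge0}\was(\rho_h^n,\rho(nh))\le C\,\kappa h\,\log^{8m}(1/h).
\]
In particular, the choice $\kappa=\sqrt h$ gives the bound $Ch^{3/2}\log^{8m}(1/h)$.
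\end{enumerate}
\end{theorem}

Bernton states his theorem for the piecewise constant interpolation of $(\rho_h^n)$. Passing to it adds at most $\sup_{s\le h}\was(\rho(s),\rho_0)$, which tends to zero. So part (a) with $\kappa=1$ gives his convergence statement on all of $[0,\infty)$, with no assumption on $\Delta_h^n$. The added term does not depend on the scheme, which is why we work at the grid times.

Theorem \ref{thm:main} follows by localization from an estimate with universal constants.

\begin{theorem}\label{thm:lip}
There are universal constants $c_*,C>0$ with the following property. Let $V$ be convex and $G$-Lipschitz, and suppose that $dG^2h\le c_*$ and $G^2h\le\kappa\le1$. Put
\[
\Eh=\kappa Gh+\sqrt d\,G^2h^{3/2},\qquad\Lambda=1+\log\frac1{G^2h}.
\]
\begin{enumerate}
\item[(a)] For every $\rho_0\in\Ptwo$ and every $n\ge0$,
\[
\was(\rho_h^n,\rho(nh))\le C\Lambda^3(d^2+G^2nh)\,\Eh.
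\]
\item[(b)] If in addition $\rho_0$ is $K$-log-Lipschitz, with $K\ge G$ and $dK^2h\le1$, then
\[
\was(\rho_h^n,\rho(nh))\le C\Lambda(1+K^2nh)\,\Eh.
\]
\end{enumerate}
\end{theorem}

The dependence on $h$ and $\kappa$ in (b) is sharp up to the single logarithm. Moreover, no other tuning of $\theta$ and $\tau$ improves on the exponent $3/2$.

\begin{proposition}\label{prop:lower}
Let $d=1$, $V(x)=G|x|$ and $\rho_0=\pi$, so that $\rho(t)=\pi$. Put $D_G=\max_{n\le\lceil1/h\rceil}\was(\rho_h^n,\pi)$. There are universal $c,h_0>0$ such that, for $h\le h_0$ and all $\kappa\in(0,1]$,
\[
D_1\ge c\,(\kappa h+h^{3/2}).
\]
If instead \eqref{eq:scheme} is run with any $\theta\in[1/2,1]$ and any law of $\tau$ on $[0,h]$, possibly depending on $h$ but not on $G$, then $\max\{D_1,D_{1/2}\}\ge c\,h^{3/2}$.
\end{proposition}

\subsection{Explicit rates}

We now turn to the composite potentials for which Bernton computes a complexity.

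\begin{corollary}\label{cor:rates}
Let $V=f+g$, where $f$ is $\lambda$-strongly convex with $M$-Lipschitz gradient, and $g$ is convex and $L$-Lipschitz. Let $0<\varepsilon\le1$ and $\bar d=L^2/\lambda+dM^2/\lambda^2$. With $h$ and $\kappa$ chosen as in Appendix \ref{app:rates}, we have $\sqrt\lambda\,\was(\rho_h^n,\pi)\le C\varepsilon$ after
\[
n=\widetilde O\big(d\,\bar d+d^{1/3}\,\bar d^{\,4/3}\,\varepsilon^{-2/3}\big)
\]
iterations. Here $\widetilde O$ hides powers of the logarithms of $\bar d$, $1/\varepsilon$ and $2+\sqrt\lambda\,\was(\rho_0,\pi)$.
\end{corollary}

Take $\lambda$ and $M$ of order one and $g\propto\|\cdot\|_1$, so that $L^2$ is of order $d$. The corollary gives $\widetilde O(d^2+d^{5/3}\varepsilon^{-2/3})$ iterations. This compares with $\widetilde O(d^2\varepsilon^{-4})$ in \citet{bernton} and $\widetilde O(d^2\varepsilon^{-1})$ in \citet{xzb}. It improves on the $\widetilde O(d\varepsilon^{-2})$ of \citet{dmm} when $\varepsilon$ is below $d^{-1/2}$, but not at coarser accuracy.

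The last two papers use $\nabla f$ and the proximal map of $g$, whereas we follow Bernton in using that of $V$. When $rM\le1/2$, the point $\prox_V^r(x)$ is the fixed point of the $\frac12$-contraction $y\mapsto\prox_g^r(x-r\nabla f(y))$, so the costs differ by a logarithmic factor. If the only goal is to sample from $\pi$, methods based on restricted Gaussian sampling with a correction step achieve polylogarithmic dependence on $1/\varepsilon$ \citep{fyc,lc}. We do not improve on those. Our results concern unadjusted discretizations of the flow.

\section{Conclusion}\label{sec:conclusion}

Relaxing and randomizing the JKO splitting raises its order from one to $3/2$ for non-smooth convex potentials, and both exponents are sharp. We do not know whether the logarithm in Theorem \ref{thm:lip}(b) is needed, and we have not optimized the dependence on $d$. The step size condition $dG^2h\le c_*$ comes from comparing densities pointwise, and is responsible for the term $d\,\bar d$ in Corollary \ref{cor:rates}. Potentials that take the value $+\infty$ are not covered, since a transport step can then be as large as a diffusion step.

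\appendix

\section{Proofs}

We first show that one step from any law has error $O(\Eh)$. For a log-Lipschitz density and a test function that has been smoothed by later steps, the local error gains a further factor of order $h$. This gives Theorem \ref{thm:lip}(b). Part (a) follows because the flow quickly becomes almost log-Lipschitz. Theorem \ref{thm:main} is then obtained by truncating $V$.

We make two reductions for Theorem \ref{thm:lip}, which are in force in Sections \ref{app:pre}--\ref{app:any}. First, the scaling $x\mapsto Gx$, $t\mapsto G^2t$ allows us to take $G=1$. We will choose $c_*\le1/4$, so that
\[
|b|\le1,\qquad h\le\tfrac14,\qquad h\le\kappa\le1,\qquad\Eh=\kappa h+\sqrt d\,h^{3/2},\qquad\Lambda=1+\log(1/h).
\]

Second, we may assume that $V$ is smooth, with bounded derivatives of every positive order. Indeed, if $V'$ is convex and $\|V-V'\|_\infty\le\delta$, then $(x-x')\cdot(g-g')\ge-2\delta$ for $g\in\partial V(x)$ and $g'\in\partial V'(x')$. Hence the two proximal maps differ by at most $\sqrt{2h\delta}$, and synchronously coupled diffusions differ by at most $\sqrt{4t\delta}$. It therefore suffices to prove the bounds for $H_sV$ and let $s\to0$.

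We write $A=\nabla^2V$. Convexity gives $|A|\le\Delta V$.

\subsection{Preliminary estimates}\label{app:pre}

The first lemma is the inequality of \citet{peyre}, with a worse constant. We include a short proof for our class of test functions.

\begin{lemma}[Duality]\label{lem:dual}
Let $\mu,\nu\in\Ptwo$. If $|\int\varphi\,d(\mu-\nu)|\le a\|\nabla\varphi\|_{L^2(\nu)}$ for all $\varphi\in C_c^\infty$, then $\was(\mu,\nu)\le4a$.
\end{lemma}

\begin{proof}
By cutoff and mollification, the hypothesis extends to functions with Lipschitz gradient. Let $X\sim\nu$ and $Y\sim\mu$ be optimally coupled, so that $Y\in\partial\psi(X)$ for a proper lower semicontinuous convex $\psi$. Put $\varphi(z)=M_\psi^1(2z)-|z|^2$. Its gradient $2z-2\prox^1_\psi(2z)$ is $2$-Lipschitz, and equals $Y-X$ at $z=(X+Y)/2$. Therefore $\varphi(Y)-\varphi(X)\ge\frac12|Y-X|^2$ and $|\nabla\varphi(X)|\le2|Y-X|$. Taking expectations gives $\frac12\was^2(\mu,\nu)\le2a\was(\mu,\nu)$.
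\end{proof}

For a bounded tensor field $F$, define
\[
\N_rF=\big(H_r|F|^{3/2}\big)^{2/3}.
\]
This is monotone in $|F|$, and satisfies $H_r|F|\le\N_rF$ and $\N_r\N_s=\N_{r+s}$.

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
For $0<r\le2$, $i\in\{0,1,2\}$ and $|z|^2\le2r$,
\begin{align}
|\nabla^iH_rF(x+z)|&\le Cr^{-i/2}\,\N_rF(x),\label{eq:g1}\\
|(P_r-H_r)F|&\le C\sqrt r\,\N_rF,\label{eq:g2}\\
\N_rF+\sqrt r\,|\nabla\N_rF|&\le C(P_r|F|^2)^{1/2}.\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
Let $a=z/\sqrt{2r}$, so that $|a|\le1$. The pairing of $\nabla^iH_rF(x+z)$ with a unit tensor is
\[
(2r)^{-i/2}\,\E\big[F(x+\sqrt{2r}\xi)\cdot q(\xi-a)\,e^{a\cdot\xi-|a|^2/2}\big],
\]
where $q(\xi)$ is the contraction of that tensor with $1$, $\xi$ or $\xi\otimes\xi-I$. We have $\E|q(\xi)|^2\le2$, so $\E|q(\xi)|^6\le C$ by Gaussian hypercontractivity. The third absolute moment of $q(\xi-a)e^{a\cdot\xi-|a|^2/2}$ equals $\E[|q(\xi)|^3e^{2a\cdot\xi+|a|^2}]$, which is at most $C$. H\"older's inequality gives \eqref{eq:g1}.

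Write $W(r)=\sqrt r\xi$ and $F_*=F(x+\sqrt{2r}\xi)$. By Girsanov's theorem, $P_rF(x)=\E[ZF_*]$ for an exponential martingale $Z$. Since $|b|\le1$, we have $\|Z-1\|_{L^3}\le C\sqrt r$ and $\E Z^{-6}\le C$. The first bound gives \eqref{eq:g2}. For a unit vector $e$, differentiating the kernel and applying H\"older's inequality gives $\sqrt r\,|\partial_e\N_rF(x)|\le\|(e\cdot\xi)F_*\|_{L^{3/2}}$. For $Y=1$ or $Y=e\cdot\xi$,
\[
\E|YF_*|^{3/2}\le\big(\E[Z|F_*|^2]\big)^{3/4}\big(\E[Z^{-3}Y^6]\big)^{1/4},
\]
and \eqref{eq:g3} follows.
\end{proof}

Next, write $T(x)=x+h\tilde b(x)$ and define
\[
\chi=\frac{V-M_V^{\theta h}}{\theta h},\qquad
\bar V=\frac1{2h}\int_0^{2h}H_rV\,dr,\qquad
\omega=\sqrt h\,\Delta\bar V=\frac{H_{2h}V-V}{2\sqrt h}.
\]
The function $\bar V$ is convex and $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:bt}
\tilde b=b\circ\prox_V^{\theta h}=b+\theta h\nabla\chi,\qquad|T(x)-x|^2\le h^2\le\kappa h\le h-\tau.
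\end{equation}

\begin{lemma}[Oscillation of the drift]\label{lem:osc}
We have $0\le\chi\le\frac12$. For $0\le r\le h$,
\[
\E|b(\cdot+\sqrt{2r}\xi)-b|+|\tilde b-b|+\big|\chi-\tfrac12|b|^2\big|\le C\omega.
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $D(y)=V(x+y)-V(x)-\nabla V(x)\cdot y$. This function is convex and non-negative, with $D(0)=0$ and $H_{2h}D(0)=2\sqrt h\,\omega(x)$. From $D(y+z)\ge(\nabla D(y)\cdot z)_+$ we get $H_hD\ge c\sqrt h|\nabla D|$. Apply $H_r$ at the origin and use $H_{h+r}D\le H_{2h}D$. This bounds the first term.

For a unit vector $e$, Jensen's inequality gives
\[
H_{2h}D(0)\ge\E D\big(2\sqrt h\,\xi\,1_{\{e\cdot\xi>0\}}\big)\ge D\big(2\sqrt h\,\E[(\xi_1)_+]\,e\big).
\]
Since $\E(\xi_1)_+>3/8$, we have $D\le2\sqrt h\,\omega(x)$ on the ball of radius $3\sqrt h/4$. By convexity, $|\nabla D|\le8\omega(x)$ on the ball of radius $\sqrt h/2\ge h$. As $|\prox_V^{\theta h}(x)-x|\le h$, this bounds the second term.

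Finally, with $s=\theta h$,
\[
\tfrac12|b(x)|^2-\chi(x)=\frac1s\min_y\Big\{D(y)+\frac{|y-sb(x)|^2}{2s}\Big\}.
\]
This lies between $0$ and $D(sb(x))/s\le8\omega(x)$. The inequality $\chi\ge0$ holds because $M_V^s\le V$.
\end{proof}

\begin{lemma}[One step]\label{lem:one}
For $\varphi\in C_c^\infty$, we have $|Q\varphi-P_h\varphi|\le C\Eh\,(P_h|\nabla\varphi|^2)^{1/2}$. Consequently, $\was(\mu Q,\mu P_h)\le C\Eh$ for every $\mu\in\Ptwo$.
\end{lemma}

\begin{proof}
Put $v_t=H_{h-t}\varphi$ and $\Phi=\N_h\nabla\varphi$. Then $|H_tBv_t|\le\Phi$. Duhamel's formula and \eqref{eq:g2} give
\[
P_h\varphi-H_h\varphi=\int_0^hP_tBv_t\,dt=\int_0^hH_tBv_t\,dt+O(h^{3/2}\Phi).
\]
On the other hand, $Q\varphi-H_h\varphi=\E H_\tau[v_\tau\circ T-v_\tau]$. By \eqref{eq:g1} and \eqref{eq:bt}, this is $O(h\Phi)$. Thus $|Q\varphi-P_h\varphi|\le C\Eh\Phi$ when $\kappa\ge1/2$.

If $\kappa<1/2$, the density of $\tau$ is at most $2/h$. Taylor's formula, \eqref{eq:g1} and \eqref{eq:bt} give
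\[
v_\tau\circ T-v_\tau=hBv_\tau+\theta h^2\big[\dv(\chi\nabla v_\tau)-\chi\Delta v_\tau\big]+O\big(h^2(h-\tau)^{-1/2}\N_{h-\tau}\nabla\varphi\big).
\]
After applying $H_\tau$, the last two terms are bounded by $C\sqrt d\,h^2(\tau^{-1/2}+(h-\tau)^{-1/2})\Phi$, again by \eqref{eq:g1}. This has expectation at most $C\sqrt d\,h^{3/2}\Phi$. In the first term, replacing the law of $\tau$ by the uniform law on $[0,h]$ costs at most $2\kappa h\Phi$. So $|Q\varphi-P_h\varphi|\le C\Eh\Phi$ in this case too. Conclude by \eqref{eq:g3} and Lemma \ref{lem:dual}.
\end{proof}

\subsection{Log-Lipschitz initial densities}

Assume the hypotheses of Theorem \ref{thm:lip}(b), and put $\gamma=K\sqrt{dh}\le1$.

\begin{lemma}[Regularity of the flow]\label{lem:dens}
For all $t\ge0$, the density $\rho(t)$ is $3K$-log-Lipschitz. For $r,s\in[0,h]$ and $x\in\R^d$,
\[
\Big|\log\frac{\rho(t+s)(x)}{\rho(t)(x)}\Big|\le C\gamma,\qquad
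\Big\|\frac{\rho(t+s)(x+\sqrt{2r}\xi)}{\rho(t)(x)}-1\Big\|_{L^3}\le C\gamma.
\]
\end{lemma}

\begin{proof}
By reversibility, $f_t=e^V\rho(t)$ satisfies $f_t=P_tf_0$. The function $f_0$ is $2K$-log-Lipschitz, and synchronous coupling shows that $f_t$ is too. This proves the first claim.

Let $X$ solve \eqref{eq:sde} from $x$. Then $\rho(t+s)(x)/\rho(t)(x)=\E f_t(X(s))/f_t(x)$, which lies between the two numbers $\E e^{\pm2K|X(s)-x|}$. We have $|X(s)-x|\le h+\sqrt2|W(s)|$. Each exponential moment of $|\xi|/\sqrt d$ is bounded uniformly in $d$, so the first inequality follows. Combining it with the log-Lipschitz bound shows that the logarithm of the second ratio is at most $C\gamma(1+|\xi|/\sqrt d)$ in absolute value. This gives the second inequality.
\end{proof}

Fix a time $t_0\ge0$, an integer $N\ge1$ with $Nh\le1$, and $\varphi\in C_c^\infty$ with $\|\nabla\varphi\|_{L^2(\rho(t_0+Nh))}=1$. Put $u_j=Q^j\varphi$ and $\Phi_r=\N_r\nabla\varphi$. The functions $u_j$ and all their derivatives are bounded. Telescoping gives
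\begin{equation}\label{eq:tele}
\begin{gathered}
\int\varphi\,d\big(\rho(t_0)Q^N-\rho(t_0+Nh)\big)=\sum_{j=0}^{N-1}E_j,\\
E_j=\int(Q-P_h)u_j\,d\rho\big(t_0+(N-j-1)h\big).
\end{gathered}
\end{equation}

\begin{lemma}[Regularity of the test functions]\label{lem:test}
For $1\le j<N$ and $0<s\le h$,
\[
|\nabla H_su_j|\le C\Phi_{jh+s},\qquad|\nabla^2H_su_j|\le C\big((jh)^{-1/2}+\alpha(s)\big)\Phi_{jh+s},
\]
where $\alpha(s)=\Lambda+\min\{s^{-1/2},\E[h/(s+\tau)]\}$. Moreover, $\int_0^h\alpha(s)\,ds\le Ch\Lambda$, and $\alpha(s)\le C\Lambda$ for $s\ge\kappa h/2$.
\end{lemma}

\begin{proof}
Let $R_\tau u=(H_{h-\tau}u)\circ T-H_{h-\tau}u$. Iterating $Q=H_h+\E H_\tau R_\tau$ gives
\begin{equation}\label{eq:duh}
H_su_j=H_{jh+s}\varphi+\sum_{i=0}^{j-1}\E\,H_{s+ih+\tau}R_\tau u_{j-1-i}.
\end{equation}
Let $c_j$ be the least constant such that $|\nabla H_su_j|\le c_j\Phi_{jh+s}$ for all $s\in[\kappa h/2,h]$. Then $c_0\le1$. Write $H_{h-\tau}$ as two equal heat steps, and apply \eqref{eq:g1} to the outer one, as \eqref{eq:bt} allows. This gives
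\begin{equation}\label{eq:shift}
\sup_{|z|\le h}|\nabla H_{h-\tau}u_j(\cdot+z)|\le Cc_j\Phi_{(j+1)h-\tau},\qquad|R_\tau u_j|\le Chc_j\Phi_{(j+1)h-\tau}.
\end{equation}
For $s\ge\kappa h/2$ we have $\E(s+\tau)^{-1/2}\le Ch^{-1/2}$, as one sees by treating $\kappa\ge1/2$ and $\kappa<1/2$ separately. Differentiating \eqref{eq:duh} once and using \eqref{eq:g1} therefore yields
\[
c_j\le1+C\sqrt h\sum_{i=1}^ji^{-1/2}c_{j-i}.
\]
Since $\sqrt h\sum_{i\ge1}i^{-1/2}e^{-aih}\le2/\sqrt a$, induction gives $c_j\le2e^{ajh}\le C$ for a large universal $a$.

Because $T$ is $1$-Lipschitz, \eqref{eq:shift} now gives
\[
|\nabla u_j|\le\E H_\tau\big[|\nabla H_{h-\tau}u_{j-1}|\circ T\big]\le C\Phi_{jh}.
\]
This proves the gradient bound for all $s$. By \eqref{eq:g1}, it also gives $|\nabla^2H_su_j|\le Cs^{-1/2}\Phi_{jh+s}$. Differentiating \eqref{eq:duh} twice gives the alternative bound
\[
|\nabla^2H_su_j|\le C\Big((jh)^{-1/2}+\E\frac h{s+\tau}+\sum_{i=1}^{j-1}\frac1i\Big)\Phi_{jh+s}.
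\]
The sum is at most $\Lambda$, so the Hessian bound follows.

To bound $\int_0^h\alpha$, estimate the minimum by $s^{-1/2}$ on $(0,h^2]$ and by $h/s$ on $[h^2,h]$. For $s\ge\kappa h/2$, the quantity $\E[h/(s+\tau)]$ is at most $4$ if $\kappa\ge1/2$, and at most $2\log(1+2/\kappa)\le C\Lambda$ otherwise.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Local error]\label{lem:local}
For $1\le j<N$, with $k=K+(jh)^{-1/2}$,
\[
|E_j|\le C\big(\kappa h^2+\sqrt d\,h^{5/2}\big)\,k(k+\Lambda).
\]
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to an error of the stated size. For $0\le t<h$, put
\[
p_t=\rho\big(t_0+(N-j-1)h+t\big),\qquad p=p_0,\qquad m_t=H_tp,\qquad v_t=H_{h-t}u_j,
\]
and let $\beta_t=k+\alpha(h-t)$. By Lemma \ref{lem:test}, both $\beta_\tau$ and $h^{-1}\int_0^h\beta_t\,dt$ are at most $C(k+\Lambda)$. By Lemma \ref{lem:dens}, $|m_t-p|\le C\gamma p$ and $|\nabla m_t|\le CKp$. These densities lie in $W^{1,1}(\R^d)$, which justifies the integrations by parts below. We will express both the scheme and the flow through
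\[
F_1(t)=\int m_t\,Bv_t\,dx,\qquad F_2(t)=\int p\,B^2v_t\,dx.
\]

\emph{Step 1: integrals against the curvature.}
Write $F\preceq a$ if $|F|\le Ca\int\Phi_r\,\nu(dr)$ pointwise, for some probability measure $\nu$ on $[jh,(j+2)h]$. Let $\eta=\sqrt{2r}\xi$ with $0\le r\le h$. Lemma \ref{lem:test} gives
\begin{equation}\label{eq:dom}
\N_r\nabla v_t\preceq1,\qquad\N_r\nabla^2v_t\preceq\beta_t,\qquad\E|\nabla v_t(\cdot+\eta)-\nabla v_t|\preceq\sqrt{dh}\,\beta_t.
\end{equation}
For the third claim, bound the left side by $\|\eta\|_{L^3}\int_0^1\N_{s^2r}\nabla^2v_t\,ds$.

We claim that $F\preceq a$ implies
\begin{equation}\label{eq:trace}
\int|F|\,p\le Ca,\qquad\int\Delta V\,|F|\,p\le Cka,\qquad\int\omega\,|F|\,p\le C\sqrt h\,ka.
\end{equation}
For $r\in[jh,(j+2)h]$, the law $pP_r$ is the flow at a time within $h$ of $t_0+Nh$. Hence $\int(P_r|\nabla\varphi|^2)\,p\le C$ by Lemma \ref{lem:dens}. By \eqref{eq:g3}, $\int\Phi_rp\le C$ and $\int|\nabla\Phi_r|p\le C(jh)^{-1/2}$. For $U=V$ or $U=\bar V$, we have $\Delta U\ge0$ and
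\[
\int\Delta U\,\Phi_r\,p=-\int\nabla U\cdot\nabla(\Phi_rp)\le\int\big(|\nabla\Phi_r|+3K\Phi_r\big)p\le Ck.
\]
This proves \eqref{eq:trace}. Since $\nabla Bv=(\nabla^2v)b-A\nabla v$ and $K\le k\le\beta_t$, one consequence is
\begin{equation}\label{eq:swap}
\gamma\int|\nabla Bv_t|\,p\le C\gamma(\beta_t+k)\le C\sqrt{dh}\,k\beta_t.
\end{equation}

\emph{Step 2: the scheme.}
We have $\int p\,(Q-H_h)u_j=\E\int m_\tau(v\circ T-v)$, where $v=v_\tau$. Note that $B^2v=\nabla(\frac12|b|^2)\cdot\nabla v+\nabla^2v(b,b)$ and $\nabla(\frac12|b|^2)=-Ab$. Taylor's formula, \eqref{eq:bt} and $\theta=\frac12+\frac\kappa2$ give
\begin{align*}
v\circ T-v={}&hBv+\frac{h^2}2B^2v\\
&-\frac{\kappa h^2}2Ab\cdot\nabla v+\theta h^2\nabla\big(\chi-\tfrac12|b|^2\big)\cdot\nabla v+\frac{h^2}2\nabla^2v(\tilde b-b,\tilde b+b)+\mathcal R,
\end{align*}
where $|\mathcal R|\le h^3\sup_{|z|\le h}|\nabla^3v(\cdot+z)|$. We integrate the four terms on the second line against $m_\tau$, using \eqref{eq:trace} and Lemma \ref{lem:osc}.
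\begin{itemize}
\item The first contributes at most $C\kappa h^2k$.
\item For the second, integrate by parts. Since $\dv(m_\tau\nabla v)/p\preceq\sqrt d\,\beta_\tau$, it contributes at most $C\sqrt d\,h^{5/2}k\beta_\tau$.
\item The third contributes at most $Ch^{5/2}k\beta_\tau$.
\item For the fourth, write $\nabla^3v=\nabla H_s(\nabla^2H_su_j)$ with $s=(h-\tau)/2\ge\kappa h/2$. By \eqref{eq:g1} and Lemma \ref{lem:test}, $\mathcal R\preceq h^3(h-\tau)^{-1/2}(k+\Lambda)$. Also $\E(h-\tau)^{-1/2}\le2h^{-1/2}$.
\end{itemize}
By \eqref{eq:swap}, we may replace $m_\tau$ by $p$ in the term containing $B^2v$. Hence
\begin{equation}\label{eq:S}
\int p\,(Q-H_h)u_j\approx h\,\E F_1(\tau)+\frac{h^2}2\E F_2(\tau).
\end{equation}

\emph{Step 3: the flow.}
Two applications of Duhamel's formula give
\begin{align*}
\int p\,(P_h-H_h)u_j&=\int_0^h\!\int p_t\,Bv_t\,dx\,dt\\
&=\int_0^hF_1(t)\,dt+\int_0^h\!\int_0^t\!\int H_r(p_{t-r}b)\cdot\nabla Bv_t\,dx\,dr\,dt.
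\end{align*}
By Lemma \ref{lem:dens},
\[
H_r(p_{t-r}b)=pb+p\,(H_rb-b)+O(\gamma p).
\]
In the innermost integral, the first term gives $F_2(t)$ and the last is controlled by \eqref{eq:swap}. For the middle term, put
\[
\eta=\sqrt{2r}\xi,\qquad D_\eta(x)=\nabla V(x+\eta)-\nabla V(x),\qquad w=p\nabla v_t.
\]
Then
\[
\int p\,(H_rb-b)\cdot\nabla Bv_t=\int p\,\nabla^2v_t(H_rb-b,b)+I,\qquad I=\E\int w\cdot AD_\eta\,dx.
\]
The first integral on the right is at most $C\sqrt h\,k\beta_t$ in absolute value, by Lemma \ref{lem:osc} and \eqref{eq:trace}.

Taking absolute values inside $I$ would gain nothing, because $D_\eta$ can be of order one where $A$ concentrates. We symmetrize instead. The substitution $(x,\eta)\mapsto(x+\eta,-\eta)$ preserves the underlying measure and changes the sign of $D_\eta(x)$. Thus
\[
\E\int w(x+\eta)\cdot A(x)D_\eta(x)\,dx=-\E\int w(x)\cdot A(x+\eta)D_\eta(x)\,dx.
\]
Add $I$ to both sides. Since $A$ is symmetric, $(A(x+\eta)-A(x))D_\eta(x)=\nabla\frac12|D_\eta|^2(x)$. Integration by parts gives
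\begin{equation}\label{eq:sym}
2I=\frac12\int(\dv w)\,\E|D_\eta|^2\,dx-\E\int\big(w(x+\eta)-w(x)\big)\cdot A(x)D_\eta(x)\,dx.
\end{equation}
Now $|D_\eta|\le2$, and so $\E|D_\eta|^2\le C\omega$ by Lemma \ref{lem:osc}. Also $(\dv w)/p\preceq\sqrt d\,\beta_t$. By H\"older's inequality, Lemma \ref{lem:dens} and \eqref{eq:dom},
\[
\frac{\E|w(\cdot+\eta)-w|}p\le C\gamma\,\N_r\nabla v_t+\E|\nabla v_t(\cdot+\eta)-\nabla v_t|\preceq\sqrt{dh}\,\beta_t.
\]
Hence \eqref{eq:trace} gives $|I|\le C\sqrt{dh}\,k\beta_t$. Integrating over $0<r<t<h$, we obtain
\begin{equation}\label{eq:X}
\int p\,(P_h-H_h)u_j\approx\int_0^hF_1(t)\,dt+\int_0^htF_2(t)\,dt.
\end{equation}

\emph{Step 4: comparison.}
Since $\partial_tm_t=\Delta m_t$ and $\partial_tv_t=-\Delta v_t$, and since $\Delta b=-\dv A$,
\[
F_1'(t)=\int m_t\big(\Delta b\cdot\nabla v_t-2A:\nabla^2v_t\big)=\int\big(\nabla m_t\cdot A\nabla v_t-m_t\,A:\nabla^2v_t\big).
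\]
By \eqref{eq:trace}, $|F_1'(t)|\le Ck\beta_t$. The oscillation of $F_1$ on $[0,h]$ is therefore at most $Chk(k+\Lambda)$. The uniform law on $[0,h]$ is a mixture in which the law of $\tau$ has weight $1-\kappa$. It follows that $h\,\E F_1(\tau)\approx\int_0^hF_1$.

Next, $F_2(t)=-\int\dv(pb)\,Bv_t$, with $|\dv(pb)|\le(\Delta V+3K)p$. Since $\nabla v_0=H_t\nabla v_t$, the bounds \eqref{eq:dom} and \eqref{eq:trace} give $|F_2(t)-F_2(0)|\le C\sqrt{dh}\,k\beta_t$. Therefore
\[
\frac{h^2}2\E F_2(\tau)\approx\frac{h^2}2F_2(0)\approx\int_0^htF_2(t)\,dt.
\]
Subtracting \eqref{eq:X} from \eqref{eq:S} gives $E_j\approx0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(b)]
Lemma \ref{lem:one} gives $|E_0|\le C\Eh$. With $k_j=K+(jh)^{-1/2}$,
\[
\sum_{j=1}^{N-1}hk_j(k_j+\Lambda)\le2K^2Nh+2\Lambda+\Lambda(KNh+2)\le C\Lambda(1+K^2Nh).
\]
By \eqref{eq:tele} and Lemmas \ref{lem:local} and \ref{lem:dual},
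\[
\was\big(\rho(t_0)Q^N,\rho(t_0+Nh)\big)\le C\Lambda(1+K^2Nh)\Eh.
\]
Put $\mathcal D(i,j)=\was(\rho(ih)Q^{j-i},\rho(jh))$. As $Q$ is non-expansive,
\begin{equation}\label{eq:sub}
\mathcal D(i,l)\le\mathcal D(i,j)+\mathcal D(j,l)\qquad(i\le j\le l).
\end{equation}
Divide the $n$ steps into at most $1+2nh$ blocks of at most $\lfloor1/h\rfloor$ steps, and add the bounds.
\end{proof}

\subsection{Arbitrary initial laws}\label{app:any}

\begin{lemma}[Log-Lipschitz approximation]\label{lem:approx}
There is a universal $C_0\ge2$ with the following property. Let $V$ be convex and $G$-Lipschitz, let $\ell\ge d$, and let $0<t\le\ell/G^2$. For every $\mu\in\Ptwo$, there is a $C_0\sqrt{\ell/t}$-log-Lipschitz density $\tilde\mu\in\Ptwo$ with $\was(\tilde\mu,\mu P_t)\le C\sqrt t\,e^{-\ell}$.
\end{lemma}

\begin{proof}
Smoothing $V$ changes $\mu P_t$ by an arbitrarily small amount, so we may take $V$ smooth. Both conclusions are preserved under mixtures, so we may take $\mu$ to be a point mass. After translating and scaling, $\mu=\delta_0$, $t=1$, and $V$ is $\sqrt\ell$-Lipschitz.

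Let $q_s(x,y)$ be the transition density. Girsanov's theorem gives $\int q_s(x,z)^2/\phi_s(z-x)\,dz\le e^{\ell s/2}$. By reversibility and the Cauchy--Schwarz inequality,
\begin{align*}
q_{2s}(x,y)&=\int q_s(x,z)q_s(y,z)e^{V(z)-V(y)}\,dz\\
&\le e^{\ell s/2}\sup_z\sqrt{\phi_s(z-x)\phi_s(z-y)}\,e^{\sqrt\ell|z-y|}
\le\phi_s(0)\,e^{5\ell s-|x-y|^2/(32s)}.
\end{align*}
Thus $q_{1/2}(x,y)$ and $q_1(x,y)$ are at most $e^{3\ell-|x-y|^2/16}$. Put $q=q_1(0,\cdot)$ and $f=q_1(\cdot,0)=e^{V-V(0)}q$. Since $f=P_{1/2}[q_{1/2}(\cdot,0)]$, the first inequality in \eqref{eq:bgl} gives
\[
|\nabla\log f|^2\le2\log(e^{3\ell}/f).
\]

Let $g(y)=e^{-C_1\ell-\sqrt\ell|y|}$. In polar coordinates, $\int(\ell+|y|^2)e^{-\sqrt\ell|y|}dy\le3\ell\,C^d$, because $\ell\ge d$. So a large universal $C_1$ gives $\int(\ell+|y|^2)g\le e^{-2\ell}$. On the set $\{q>g\}$, the Gaussian bound forces $|y|\le C\sqrt\ell$. There $f\ge e^{-C\ell}$, and so $|\nabla\log q|\le C\sqrt\ell$. Hence $\max\{q,g\}$ is $C\sqrt\ell$-log-Lipschitz.

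Let $\tilde\mu$ be the normalization of $\max\{q,g\}=q+(g-q)_+$. Couple its first part identically with $q$, and its second part independently with $q$. Since $\int|y|^2q\le(\sqrt\ell+\sqrt{2d})^2\le6\ell$, we get $\was^2(\tilde\mu,q)\le C\int(\ell+|y|^2)g\le Ce^{-2\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(a)]
Take $c_*=C_0^{-2}$, $\ell=d+2\Lambda$ and $i_0=\lceil C_0^2d\ell\rceil$. By Lemma \ref{lem:one} and \eqref{eq:sub}, the first $i_0$ steps contribute at most $Cd\ell\,\Eh$.

For $i\ge i_0$, apply Lemma \ref{lem:approx} over the last $\min\{ih,\ell\}$ units of time. It shows that $\rho(ih)$ is within $C\sqrt\ell\,e^{-\ell}\le C\Eh$ of a $K_i$-log-Lipschitz density, where
\[
K_i^2=\frac{C_0^2\,\ell}{\min\{ih,\ell\}},\qquad K_i\ge1,\qquad dK_i^2h\le1.
\]
Part (b) and the non-expansiveness of $P_t$ and $Q$ give
\[
\mathcal D(i,j)\le C\Lambda\big(1+K_i^2(j-i)h\big)\Eh\qquad(j\ge i).
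\]
Use this on the intervals $[i,2i]$ for $i=i_0,2i_0,4i_0,\dots$, as long as $ih<\ell$, stopping at $n$ if it is reached. There are at most $C\Lambda$ such intervals, and each contributes at most $C\Lambda\ell\,\Eh$. The remaining steps form one interval with $K_i=C_0$, which contributes at most $C\Lambda(1+nh)\Eh$. The total is at most
\[
C(d\ell+\Lambda^2\ell+\Lambda nh)\Eh\le C\Lambda^3(d^2+nh)\Eh.\qedhere
\]
\end{proof}

\subsection{General convex potentials}

Now let $V$ be any finite convex function with $e^{-V}$ integrable. We translate it so that its minimum is $V(0)=0$. For $\sigma>0$, put
\[
\Theta(x)=\exp\sqrt{d^2+\sigma^2|x|^2}.
\]
Direct differentiation gives $\Delta\Theta\le2\sigma^2\Theta$, and hence $H_s\Theta\le e^{2\sigma^2s}\Theta$.

\begin{lemma}[Localization]\label{lem:loc}
Suppose that $V$ is $G$-Lipschitz on the ball of radius $R+1$ about the origin. Let $\hat V(x)=\inf_y\{V(y)+G|x-y|\}$, and let $\hat P_t$ and $\hat Q$ be its kernels. For $t\le S$ and $nh\le S$,
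\[
\was(\mu P_t,\mu\hat P_t)+\was(\mu Q^n,\mu\hat Q^n)\le\frac C\sigma\Big(\int\Theta\,d\mu\Big)^{1/2}e^{\sigma^2S-\sigma R/4}.
\]
\end{lemma}

\begin{proof}
The function $\hat V$ is convex and $G$-Lipschitz, and $e^{-\hat V}$ is integrable. It is minimized at $0$ and equals $V$ on the ball. For both potentials, the drift, the proximal map and the map \eqref{eq:T} do not increase $|x|$. In particular, the two proximal maps agree for $|x|\le R$.

Drive the two diffusions by the same noise, and likewise the two chains. For the chains, condition on the times $\tau^k$, and observe the position at grid times and just before each transport step. In both cases, the two processes agree until they are observed outside the ball of radius $R$. Also, $e^{-2\sigma^2t}\Theta$ is a supermartingale along each process. Put $J=e^{2\sigma^2S}\int\Theta\,d\mu$. The exit probability is at most $Je^{-\sigma R}$, and all fourth moments are at most $24\sigma^{-4}J$. The Cauchy--Schwarz inequality completes the proof.
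\end{proof}

In the rest of this subsection, constants may depend on $V$ and $\rho_0$, but not on $h\le1$ or $\kappa$.

\begin{lemma}[Moments and mixing]\label{lem:mix}
Suppose that $\rho_0$ has an exponential moment. There is $\sigma\in(0,1]$ such that every law $\mu$ of the form $\rho_h^n$ or $\rho(t)$ satisfies
\[
\int\Theta\,d\mu\le C,\qquad\was(\mu P_S,\pi)\le Ce^{-c\sqrt S}\quad(S\ge1).
\]
\end{lemma}

\begin{proof}
If $g\in\partial V(y)$, the subgradient inequality gives $y\cdot g\ge V(y)+|g|-\max_{|z|\le1}V(z)$. Since $e^{-V}$ is integrable, $V$ grows at least linearly. Hence $y\cdot g\ge a(|y|+|g|)-C$ for some $a\in(0,1]$. Choose $\sigma\le a/8$ with $\int\Theta\,d\rho_0<\infty$.

Write $x=y+\theta hg$, with $y=\prox_V^{\theta h}(x)$ and $g\in\partial V(y)$. Then
\[
|T(x)|^2=|x|^2-2h\,y\cdot g-\kappa h^2|g|^2\le|x|^2-2h(a|x|-C).
\]
By concavity of the square root, $\Theta\circ T\le e^{-a\sigma h/2}\Theta$ outside a fixed ball. Inside it, $\Theta\circ T\le\Theta\le e^{-a\sigma h/2}\Theta+Ch$. Therefore $Q\Theta\le e^{-a\sigma h/4}\Theta+Ch$. In the same way, $(\Delta+B)\Theta\le-\frac{a\sigma}4\Theta+C$. These two inequalities give the moment bound.

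Integrate the Harnack inequality in \eqref{eq:bgl} against $\pi$ over $|y|\le1$. This gives $|P_1f(x)|\le Ce^{|x|^2/2}\|f\|_{L^2(\pi)}$. Together with \eqref{eq:poincare} and Lemma \ref{lem:dual}, it yields
\[
\was(\delta_xP_S,\pi)\le Ce^{|x|^2/2-cS}.
\]
Use this bound when $|x|^2\le cS$. Otherwise use $\was(\delta_xP_S,\pi)\le\was(\delta_x,\pi)\le|x|+C$. The claim follows from $\was^2(\mu P_S,\pi)\le\int\was^2(\delta_xP_S,\pi)\,d\mu(x)$ and the moment bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume first that $\rho_0$ has an exponential moment. Fix $S\ge2$ and $R=8S$, and let $G\ge1$ be a Lipschitz constant for $V$ on the ball of radius $R+1$. Suppose that $dG^2\sqrt h\le c_*$. As $\kappa\ge\sqrt h$, Theorem \ref{thm:lip}(a) then applies to $\hat V$.

Given $n$, put $j=\min\{n,\lfloor S/h\rfloor\}$ and $\mu=\rho_h^{n-j}$. Then
\[
\was(\rho_h^n,\rho(nh))\le\was(\mu Q^j,\mu P_{jh})+\was\big(\mu P_{jh},\rho((n-j)h)P_{jh}\big).
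\]
The second term vanishes if $j=n$. Otherwise $jh\ge S-1$, and it is at most $Ce^{-c\sqrt S}$ by Lemma \ref{lem:mix}. In the first term, replacing $V$ by $\hat V$ costs at most $Ce^{-\sigma S}$, by Lemmas \ref{lem:loc} and \ref{lem:mix}. Hence
\begin{equation}\label{eq:final}
\sup_{n\ge0}\was(\rho_h^n,\rho(nh))\le Ce^{-c\sqrt S}+C\big(1+\log(1/h)\big)^3G^4S\,\kappa h.
\end{equation}

For (b), convexity allows us to take $G\le CS^{m-1}$. Choose $S=C'\log^2(1/h)$, with $C'$ so large that the first term in \eqref{eq:final} is at most $Ch^2$. The condition on $h$ holds for small $h$, and the second term is at most $C\kappa h\log^{8m-3}(1/h)$.

For (a), let $h\to0$ and then $S\to\infty$ in \eqref{eq:final}. This proves the claim for compactly supported $\rho_0$. Such laws are dense in $\Ptwo$, and $P_t$ and $Q$ are non-expansive, so the general case follows.
\end{proof}

\subsection{The lower bound}

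\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $G\in\{\frac12,1\}$ and $\theta\in[\frac12,1]$, and let $\tau$ have any law on $[0,h]$. We have $T(y)=y-Gh\operatorname{sign}(y)$ for $|y|\ge\theta Gh$, and $T(y)=(1-1/\theta)y$ otherwise. Put
\[
\psi(y)=\frac{y^2-T(y)^2}{2h},\qquad\Psi=\E H_\tau\psi.
\]
Both functions are $1$-Lipschitz. Moreover, $\psi(y)$ equals $G|y|-G^2h/2$ for $|y|\ge h$, and differs from it by at most $h$ elsewhere. By \eqref{eq:scheme},
\[
\int x^2d\rho_h^n-\int x^2d\pi=2h\sum_{k<n}\Big(1-\int\Psi\,d\rho_h^k\Big).
\]
Take $n=\lceil1/h\rceil$. The left side is at most $C(D_G+D_G^2)$ in absolute value, and each $\int\Psi\,d\rho_h^k$ is within $D_G$ of $\int\Psi\,d\pi$. Thus
\begin{equation}\label{eq:low}
\Big|\int\Psi\,d\pi-1\Big|\le C(D_G+D_G^2).
\end{equation}

Now $\pi(x)=\frac G2e^{-G|x|}$, so $\int G|x|\,d\pi=1$ and
\[
\frac d{ds}\int G|x|\,H_s\pi(x)\,dx=2G\,H_s\pi(0)=G^2\,\E e^{-G\sqrt{2s}|\xi|}.
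\]
Since $H_s\pi\le1/2$, it follows that
\[
\int\Psi\,d\pi-1=G^2r_G+O(h^2),\qquad r_G=\E\int_0^\tau e^{-G\sqrt{2s}|\xi|}\,ds-\frac h2.
\]
If $\tau$ is uniform on $[0,(1-\kappa)h]$, then
\[
-r_1\ge\frac{\kappa h}2+c\,\E\tau^{3/2}\ge c'(\kappa h+h^{3/2}),
\]
and \eqref{eq:low} gives the first claim. For a general law, either $\E\tau\le h/4$, in which case $r_1\le-h/4$, or $\E\tau>h/4$, in which case $r_{1/2}-r_1\ge c\,\E\tau^{3/2}\ge c'h^{3/2}$. In both cases \eqref{eq:low} gives the second claim.
\end{proof}

\section{Rates for composite potentials}\label{app:rates}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
After scaling and translating, $\lambda=1$ and $V$ is minimized at $0$. Then $|\nabla f(0)|\le L$, so $|\nabla V(x)|\le2L+M|x|$. Set
\[
S=1+2\log\frac{2+\was(\rho_0,\pi)}\varepsilon,\qquad R=16\sqrt d\,S,\qquad G=2L+M(R+1).
\]
Let $h$ be the largest step size such that
\[
dG^2h\le c_*,\qquad\Lambda S\sqrt d\,G^4h^{3/2}\le\varepsilon,
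\]
and take $\kappa=G\sqrt h$ and $n=\lceil(S-1)/h\rceil$. Since $G^2=\widetilde O(\bar d)$, this $n$ has the stated size. Also $nh\le S$.

The function $M_V^{\theta h}$ is $(1+\theta h)^{-1}$-strongly convex with $(\theta h)^{-1}$-Lipschitz gradient. As $\kappa\ge h$, the Lipschitz constant of $T$ is at most
\[
\max\Big\{1-\frac h{1+\theta h},\ \frac{1-\kappa}{1+\kappa}\Big\}\le e^{-h/2}.
\]
Hence $\was(\rho_h^n,\pi Q^n)\le\varepsilon$, and it remains to bound $\was(\pi Q^n,\pi)$.

Strong convexity gives $\int|x|^2d\pi\le\int x\cdot\nabla V\,d\pi=d$. With $\sigma=\sqrt d$, Gaussian concentration for $\pi$ then gives $\int\Theta\,d\pi\le e^{3d}$. So for $\mu=\pi$, the right side of Lemma \ref{lem:loc} is at most $Ce^{-dS}\le C\varepsilon$. In particular, $\was(\pi\hat P_t,\pi)\le C\varepsilon$ for all $t\le S$.

Apply Lemma \ref{lem:approx} to $\hat V$ and $\mu=\pi$, with $\ell=dS$ and $t=\ell/G^2\le1$. We obtain a $C_0G$-log-Lipschitz density $\tilde\pi$ with $\was(\tilde\pi,\pi)\le C\varepsilon$. Since $c_*=C_0^{-2}$, Theorem \ref{thm:lip}(b) applies with $K=C_0G$. Using the triangle inequality and the non-expansiveness of $\hat P_t$ and $\hat Q$,
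\[
\was(\pi Q^n,\pi)\le C\varepsilon+\was(\tilde\pi\hat Q^n,\tilde\pi\hat P_{nh})\le C\varepsilon+C\Lambda S\sqrt d\,G^4h^{3/2}\le C\varepsilon.\qedhere
\]
\end{proof}

\end{document}
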